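\documentclass[10pt,a4paper,fleqn]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Vo}{\mathbb V_0}
\newcommand{\TT}{\mathcal T}
\newcommand{\Prob}{\mathbb P}

\begin{document}

\title{Deterministic spike times in deep feed-forward networks of leaky integrate-and-fire neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A feed-forward network of excitatory leaky integrate-and-fire neurons is studied without diffusion approximation. The neurons start from rest and have a common positive refractory period and equal delays. The first layer receives independent Poisson streams of an arbitrary positive time-dependent intensity. One impulse cannot trigger a neuron at rest, while simultaneous impulses from all synapses but any one can. It is proved that, on every bounded time interval, the output stream of a tree of identical neurons converges to a non-random spike train as the number of layers grows. The probability of a missing or extra spike decreases doubly exponentially. For a continuous intensity, the jitter of each spike decreases geometrically, and its limiting distribution is found. In randomly wired layers of large width $W$, the same train appears with high probability in all neurons beyond a depth of order $\ln\ln W$. The limiting train depends on the stimulus causally and continuously. For unreliable synapses satisfying an explicit condition, spikes may be omitted, but their limiting times remain non-random.
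\end{abstract}

\section{Introduction}

A neuron passes to its targets a sequence of firing moments. When a stimulus is repeated, these moments usually change from trial to trial, which suggests that only the firing rate matters (rate coding). Yet in some neural systems individual spike times are reproduced with high precision (time coding). To decide which code a given network supports, one has to follow a spike train through many neurons in succession.

Vidybida and Shchur \cite{VS} pointed out that the diffusion approximation cannot do this. It takes a diffusion process as the input and returns a point process, which is not an admissible input for the next neuron. Keeping the impulses finite, they found the moment-generating function of the interspike intervals for one leaky integrate-and-fire (LIF) neuron with a threshold of 2 under Poisson stimulation; see also \cite{V17,Kr}. However, the output of this neuron is not Poissonian, so the calculation cannot be repeated for the next one. Lansky, Polito and Sacerdote \cite{LPS} showed that, under additional hypotheses, regular variation of the interval distribution is passed on by a perfect integrator. This leaves open the question of which stream is actually obtained after many layers of leaky neurons.

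Experiments and simulations suggest an answer. A volley of nearly simultaneous spikes can propagate stably and sharpen on its way \cite{Ab,DGA,GD}. Activity which is initially asynchronous becomes synchronous in networks constructed iteratively in vitro \cite{Re}. Rates are transmitted poorly in long model networks \cite{Li}, although suitable background noise helps \cite{vR}; see the review \cite{KRA}. Analytical explanations often deal with a single volley, or with binary neurons without a time axis \cite{NH,CS}. We are not aware of a theorem describing the limit of the whole spike train under a sustained or time-dependent stimulus.

In this paper such a theorem is proved for excitatory networks which start from rest and have equal delays, a common positive refractory period, and no input other than the stimulus. The stimulus is a pure rate code, namely, independent Poisson streams of a positive intensity $\lambda(t)$. The main result is as follows. \emph{In a tree of identical neurons satisfying condition \eqref{cond} below, there are non-random times $t_1<t_2<\dots$, determined by $\lambda$, such that on any bounded time interval a neuron of a deep layer fires once near each $t_k$ and nowhere else, with probability tending to one.} The sequence may be empty, finite or infinite. No restriction is imposed on the relaxation time, or on the strength or shape of the stimulus. Thus any activity which survives in such a network turns into a time code.

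The times $t_k$ are constructed in Sec.~\ref{limit}, where unreliable synapses are allowed as well. Sec.~\ref{repro} completes the proof of the main result and extends it to layers of finite width. The distribution of the remaining jitter is found in Sec.~\ref{jitter}, and the dependence of $t_k$ on the stimulus is studied in Sec.~\ref{code}.

Some of the tools are classical. If each neuron fires once and all impulses arrive within a short interval, then a layer acts on spike times as an order statistic \cite{MKM}. Iterations of such operations were studied in \cite{MS,LR,ADN}, and suppression of errors by redundancy goes back to \cite{vN}. The new part is the reduction of an arbitrary stream to this situation. The stream need not contain any volleys initially, and, because of the reset, an additional input impulse may remove later output spikes. The reduction is made by induction along the time axis.

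\section{Preliminary results}

\subsection{Model description}

The LIF neuron has $K$ synapses and three positive constants: the relaxation time $\tau$, the firing threshold $\Vo$ and the refractory period $\Delta$. Between input impulses its depolarization obeys
\[
V(t+s)=V(t)e^{-s/\tau}.
\]
An input impulse instantly increases $V$ by its height, and the heights of simultaneous impulses add. If $V$ exceeds $\Vo$ at time $s$, then the neuron emits a spike, $V$ is set to zero, and the impulses arriving in $(s,s+\Delta]$ are ignored.\footnote{The model of \cite{VS} has no refractory period. Here it is required, but it may be arbitrarily short.} Therefore, a spike is emitted only at the time of an input impulse, and consecutive spikes are more than $\Delta$ apart.

Two kinds of synapses are considered. For \emph{reliable synapses}, every impulse through synapse $i$ has the height $h_i>0$, the same in all neurons, and
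\begin{equation}\label{cond}
h_j<\Vo<\sum_{i\ne j}h_i,\qquad j=1,\dots,K.
\end{equation}
If all heights are equal to $h$, then \eqref{cond} means that $h<\Vo$ and $K>N$, where $N=\lfloor \Vo/h\rfloor+1$ is the least number of impulses able to trigger the neuron. For $K=3$ this is the condition $h<\Vo<2h$ of \cite{VS}.

For \emph{unreliable synapses}, each neuron independently draws a type from a fixed distribution on a finite list. The type specifies, for each synapse, a distribution on a finite subset of $[0,\Vo)$. Given the type, the impulses have independent heights with these distributions, and the heights are independent of the input trains. Height zero means a transmission failure. Reliable synapses are a particular case.

A \emph{stimulus} is a locally integrable function $\lambda(t)\ge0$, $t\ge0$, such that $\Lambda(I)=\int_I\lambda\,dt>0$ for every interval $I$ of positive length. Layer $0$ consists of independent Poisson sources of intensity $\lambda$. A neuron of layer $n+1$ receives $K$ independent trains from layer $n$, so the network is a tree. At $t=0$ all neurons have $V=0$ and are not refractory. A delay common to all connections is removed by shifting the clock of each layer.

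The law of a train in layer $n$ is denoted by $P_n$. Every spike of this train coincides with a spike of one of $K^n$ sources. Hence
\begin{equation}\label{inherit}
P_n(\text{spike in }I)\le K^n\Lambda(I).
\end{equation}

\subsection{Response to a volley of impulses}

A collection of at most $K$ impulses is called \emph{sufficient} if the sum of their heights exceeds $\Vo$. For $S\subset\{1,\dots,K\}$, let $\varphi(S)$ be the probability that a collection of one impulse from each synapse of $S$ is sufficient. If each synapse independently delivers one impulse with probability $p$, then the collection is sufficient with probability
\[
f(p)=\sum_S\varphi(S)\,p^{|S|}(1-p)^{K-|S|}.
\]
The polynomial $f$ is non-decreasing on $[0,1]$.

We say that \emph{condition} (R) holds if there are numbers $0<\kappa\le 1/(4K^2)$ and $\kappa<a<b<1-\kappa$ such that
\begin{align}
&\varphi(S)\ge1-\kappa\quad\text{whenever } |S|\ge K-1,\tag{R1}\label{R1}\\
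&f(p)<p-\kappa\ \text{ on }[2\kappa,a+\kappa],\qquad f(p)>p\ \text{ on }[b,1-\kappa],\tag{R2}\label{R2}\\
&f'(p)>1+K^2\kappa\ \text{ on }[a,b].\tag{R3}\label{R3}
\end{align}
This condition does not involve $\tau$, $\Delta$ or the stimulus.

\begin{lemma}\label{check}
(a) For reliable synapses, $f$ has exactly one fixed point $p_c$ in $(0,1)$, and $\gamma=f'(p_c)>1$. Condition (R) holds for every sufficiently short interval $[a,b]$ with $a<p_c<b$ and all sufficiently small $\kappa$.

(b) Condition (R) still holds if each impulse is lost independently with a sufficiently small probability.

(c) Let each impulse independently have the height $h\in(0,\Vo)$ with probability $q>0$, and be lost otherwise. Then (R) holds with $\kappa=K^{-4}$ for all sufficiently large $K$.
\end{lemma}

\begin{proof}
(a) We use the Moore--Shannon inequality \cite{MS,BES}: if $\varphi$ is a non-constant monotone Boolean function and $f(p)\not\equiv p$, then
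\[
p(1-p)f'(p)>f(p)(1-f(p)),\qquad 0<p<1.
\]
By \eqref{cond}, $f(p)=O(p^2)$ and $1-f(1-p)=O(p^2)$. Hence an interior fixed point exists. The inequality gives $f'>1$ at every such point, so it is unique, with $f(p)<p$ on $(0,p_c)$ and $f(p)>p$ on $(p_c,1)$. Take $[a,b]$ on which $f'>1$. For small $p\ge2\kappa$ we have $f(p)<p/2\le p-\kappa$. The rest of (R) follows for small $\kappa$ by compactness.

(b) If impulses are transmitted with probability $q$, then $f(p)$ is replaced by $f(qp)$, and $\varphi(S)\ge q^{K-1}$ in \eqref{R1}. With $\kappa,a,b$ fixed as in (a), all inequalities persist for $q$ close to $1$.

(c) Here $f(p)=\Prob(\mathrm{Bin}(K,qp)\ge N)$ with $N\ge2$. Define $p_0$ by $(Kq)^Np_0^{N-1}=N!$. As $K\to\infty$, we have $Kp_0\to0$ and $\kappa=o(p_0)$. For all $p$, $f(p)\le p(p/p_0)^{N-1}$. For $p$ of order $p_0$ this bound is asymptotically exact, and $f'(p)\sim N(p/p_0)^{N-1}$. Take $a=(3/4)^{1/(N-1)}p_0$ and $b=2p_0$. Then $f'\ge3/2-o(1)$ on $[a,b]$, which gives \eqref{R3}.

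The convex function $p(p/p_0)^{N-1}-p+\kappa$ is negative at $2\kappa$ and at $a+\kappa$, which gives the first part of \eqref{R2}. Since $f'$ is unimodal and $f(0)=f'(0)=0$, the set $\{p:f(p)>p\}$ is an interval. It contains $b$. It also contains $1-\kappa$, because $1-f(1-\kappa)$ is exponentially small in $K$. Finally, $1-\varphi(S)$ in \eqref{R1} is exponentially small as well.
\end{proof}

\subsection{Patterns}

There are finitely many possible heights. We can therefore fix $w\in(0,\Delta)$ such that the total height of any sufficient collection, multiplied by $e^{-w/\tau}$, still exceeds $\Vo$.

A \emph{pattern} in $[0,u]$ is a family of $m\ge0$ closed intervals $J_1<\dots<J_m$ in $(0,u]$, called windows. Their lengths are positive and at most $w$, and the gaps between them exceed $\Delta$. A spike in $[0,u]$ outside the windows is called \emph{stray}. The set of trains without stray spikes is denoted by $G$. A train \emph{follows} the pattern if it belongs to $G$ and has exactly one spike in each window.

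\begin{lemma}\label{basic}
(a) If $V=0$ at the beginning of an interval $I$, and the total height of the impulses in $I$ is at most $\Vo$, then the neuron does not fire in $I$.

(b) If $|I|\le w$, no earlier refractory period extends into $I$, and a sufficient collection arrives in $I$, then the neuron fires in $I$.

(c) Let all inputs belong to $G$. Then the output belongs to $G$, and no earlier refractory period extends into any window. If $m=0$, or if the neuron fires in $J_m$, then $V(u)=0$.
\end{lemma}

\begin{proof}
Part (a) holds because leakage only decreases $V$. In (b), if the neuron has not fired in $I$ before the last impulse of the collection, then it fires at this impulse by the choice of $w$. In (c), output spikes occur only at input spikes, and the windows are more than $\Delta$ apart. After a spike in $J_m$, the remaining impulses in $J_m$ are ignored, and no other impulses arrive up to time $u$.
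\end{proof}

\begin{lemma}\label{positive}
Under (R), a train of any layer follows any given pattern with positive probability.
\end{lemma}

\begin{proof}
For $n=0$ this holds because $\Lambda(J_k)>0$. Suppose all inputs of a neuron follow the pattern. By conditional independence and Jensen's inequality, the impulses are sufficient in all windows with probability at least $\varphi(\{1,\dots,K\})^m>0$. In that case the output follows the pattern by Lemma~\ref{basic}.
\end{proof}

\section{Limiting spike times}\label{limit}

Call a time $t\ge0$ \emph{quiet} if it has a neighborhood $I$ such that $P_n(\text{spike in }I)\to0$ as $n\to\infty$. Let $\TT=\TT(\lambda)$ be the set of times which are not quiet. This set is closed and non-random, and
\begin{equation}\label{quiet}
P_n(\text{spike in }C)\to0\quad\text{for every compact $C$ disjoint from }\TT.
\end{equation}
If the network transmitted a smooth firing rate, then $\TT$ would contain intervals. The following theorem excludes this.

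\begin{theorem}\label{main}
Let the synapses, reliable or not, satisfy (R). Then, for every stimulus, $\TT$ is an empty, finite or infinite sequence $0<t_1<t_2<\dots$ with $t_{k+1}-t_k>\Delta$. For each $k$ and all sufficiently small $\varepsilon>0$,
\begin{align}
&P_n(\text{spike in }[t_k-\varepsilon,t_k+\varepsilon])\ge1-\kappa\quad\text{for all large }n,\label{full}\\
&\text{all limit points of }P_n(\text{spike in }[t_k-\varepsilon,t_k])\text{ lie in }[a,b].\label{half}
\end{align}
\end{theorem}

\subsection{Activity after a settled interval}

A pattern in $[0,u]$ is called \emph{settled} if $e_n=1-P_n(G)\to0$ and, in the case $m\ge1$, $P_n(\text{no spike in }J_m)\le\kappa$ for all large $n$. Fix a settled pattern and put
\[
A_n(t)=P_n(G\cap\{\text{spike in }(u,t]\}),\qquad u<t\le u+\Delta.
\]
By \eqref{inherit}, $A_n$ is continuous. A train of a layer $n\ge1$ has at most one spike in $(u,t]$ and at most one in each window.

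For a neuron of layer $n+1$, let $\Omega_i$ be the event that the impulses delivered in $J_m$ by the synapses other than $i$ are not sufficient. If $m=0$, let $\Omega_i$ be empty. This event is independent of the $i$-th input train. By \eqref{R1}, for large $n$,
\begin{equation}\label{omega}
\Prob(\Omega_i)\le(K-1)\kappa+\kappa=K\kappa.
\end{equation}
If all inputs belong to $G$ and $\Omega_i$ does not occur, then $V(u)=0$ by Lemma~\ref{basic}.

\begin{lemma}\label{trap}
There is $n_0\ge1$ such that the following holds for all $n\ge n_0$ and $t\in(u,u+\Delta]$.

(a) If $A_n(t)\le a+\kappa$, then $P_j(\text{spike in }(u,t])\to0$ as $j\to\infty$.

(b) Let $t\le u+w$, and let $m=0$ or $u>\max J_m+\Delta$. If $A_n(t)\ge b$, then $A_j(t)\ge1-\kappa$ for all large $j$.
\end{lemma}

\begin{proof}
Write $A_n=A_n(t)$. For all large $n$, uniformly in $t$,
\begin{align}
A_{n+1}&\le f(A_n)+\kappa+Ke_n,\label{up}\\
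A_{n+1}&\le K^2\kappa A_n+\tfrac12K^2A_n^2+Ke_n,\label{small}
\end{align}
and, under the assumptions of (b),
\begin{equation}\label{low}
A_{n+1}\ge f(A_n)-Ke_n.
\end{equation}
Indeed, all inputs belong to $G$ except with probability at most $Ke_n$. The impulses delivered in $(u,t]$ by the inputs from $G$ are sufficient with probability $f(A_n)$. Together with Lemma~\ref{basic}(b,c), this gives \eqref{low}. It also gives \eqref{up} by Lemma~\ref{basic}(a,c), since the output misses $J_m$ with probability at most $\kappa$. To obtain \eqref{small}, note that two or more inputs from $G$ have a spike in $(u,t]$ with probability at most $K^2A_n^2/2$. If only input $i$ has such a spike, then firing requires $V(u)>0$, and hence $\Omega_i$. By \eqref{omega}, this case contributes at most $K\cdot A_n\cdot K\kappa$.

Choose $\eta>0$ such that both inequalities \eqref{R2} hold with the margin $2\eta$. Choose $n_0$ such that \eqref{up}--\eqref{low} hold and $Ke_n\le\eta$ for $n\ge n_0$.

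If $A_n\le a+\kappa$, then \eqref{up} and the monotonicity of $f$ give $A_{n+1}\le\max(A_n,2\kappa)-\eta$. Thus $A_j\le2\kappa$ for all large $j$. Now \eqref{small} gives $A_{j+1}\le A_j/2+Ke_j$, so $A_j\to0$. Since $e_j\to0$, this proves (a). If $A_n\ge b$, then \eqref{low} gives $A_{n+1}\ge\min(A_n,1-\kappa)+\eta$, which proves (b).
\end{proof}

Between the two regimes of Lemma~\ref{trap}, differences of probabilities are amplified. It is essential that the error term in the next lemma is proportional to the difference itself, which may initially be much smaller than $e_n$.

\begin{lemma}\label{amplify}
Let $X\subset Y$ be sets of trains, and let $D_n=P_n(Y\setminus X)>0$ for all $n$. Suppose that, for all large $n$,
\begin{equation}\label{amp}
D_{n+1}\ge f(P_n(Y))-f(P_n(X))-K^2(\kappa+e_n)D_n .
\end{equation}
Then one cannot have both $P_n(X)\ge a$ for all large $n$ and $\limsup P_n(Y)\le b$.
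\end{lemma}

\begin{proof}
By \eqref{R3}, there is $\eta>0$ such that $f'\ge1+K^2\kappa+2\eta$ on $[a,b+\eta]$. If both conditions held, then $D_{n+1}\ge(1+\eta)D_n$ for all large $n$. This contradicts $0<D_n\le1$.
\end{proof}

Below, $S_X\subset S_Y$ denote the sets of synapses whose input trains belong to $X$ and to $Y$, respectively.

\subsection{Proof of Theorem \ref{main}}

The empty pattern with $u=0$ is settled. By \eqref{inherit}, $A_{n_0}(t)\le a$ for small $t$, so the time $0$ is quiet by Lemma~\ref{trap}(a).

Suppose that the first $m$ points $t_1<\dots<t_m$ of $\TT$ have been found, that their gaps exceed $\Delta$, and that they satisfy \eqref{full} and \eqref{half}. For small $\varepsilon$, the windows $J_k=[t_k-\varepsilon,t_k+\varepsilon]$ form a pattern. By \eqref{quiet} and \eqref{full}, it is settled in $[0,u]$ whenever $u\ge t_m+\varepsilon$ and all times in $(t_m,u]$ are quiet. We make three steps. For $m=0$ only the third one is needed.

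\medskip\noindent
\emph{Step 1. All times in $(t_m,t_m+\Delta)$ are quiet.}
Take $u=t_m+\varepsilon$ and $t=t_m+\Delta-\varepsilon$. Because of refractoriness, a train with a spike in $(u,t]$ has no spike in $J_m$. Hence $A_n(t)\le\kappa$ for large $n$, and Lemma~\ref{trap}(a) applies. It remains to note that $\varepsilon$ is arbitrarily small.

\medskip\noindent
\emph{Step 2. The time $v=t_m+\Delta$ is quiet.}
Take $u=v-\varepsilon$. The pattern is settled in $[0,u]$ by Step 1. If $A_n(v)<a+\kappa$ for some $n\ge n_0$, then the same inequality holds at some $t>v$, and $v$ is quiet by Lemma~\ref{trap}(a). Suppose, on the contrary, that $A_n(v)\ge a+\kappa$ for all $n\ge n_0$. Put
\[
Y=G\cap\{\text{spike in }[t_m-\varepsilon,t_m]\},\quad
Z=G\cap\{\text{spike in }(u,v]\},\quad X=Y\cap Z.
\]
A train in $Z$ has no spike in $(t_m,t_m+\varepsilon]$, again by refractoriness. So a train in $Z\setminus Y$ misses $J_m$, and $P_n(Z\setminus Y)\le\kappa$ for large $n$. Since $P_n(Z)=A_n(v)$, we get $P_n(X)\ge a$. By \eqref{half}, $\limsup P_n(Y)\le b$. Lemma~\ref{positive}, applied in $[0,v]$ with $J_m$ replaced by $[t_m-\varepsilon,t_m]$, gives $D_n>0$.

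Let us verify \eqref{amp}. Call an input irregular if it is outside $G$ or belongs to $Z\setminus Y$. This has probability at most $e_n+\kappa$. Condition on the input trains, and suppose that none is irregular. The impulses in $[t_m-\varepsilon,t_m]$ then come exactly from $S_Y$, and those in $(u,v]$ come exactly from $S_X$. With conditional probability at least $\varphi(S_Y)-\varphi(S_X)$, the first collection is sufficient and the second one is not. In that case, by Lemma~\ref{basic}, the neuron fires in $[t_m-\varepsilon,t_m]$, has $V(u)=0$, and does not fire in $(u,v]$. Its output thus belongs to $Y\setminus X$.

The difference $\varphi(S_Y)-\varphi(S_X)$ lies in $[0,1]$, and its expectation over all input trains is $f(P_n(Y))-f(P_n(X))$. It vanishes unless some input belongs to $Y\setminus X$, and such an input is not irregular. Therefore, discarding the cases with an irregular input reduces the expectation by at most $K(K-1)D_n(e_n+\kappa)$. This proves \eqref{amp}, in contradiction with Lemma~\ref{amplify}.

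\medskip\noindent
\emph{Step 3. The next point of $\TT$.}
If $\TT$ has no further points, the proof is finished. Otherwise, there is a least further point $t^*$, and $t^*>t_m+\Delta$ by Steps 1 and 2 (or $t^*>0$ if $m=0$). Take $\varepsilon\le w/2$ so small that $u=t^*-\varepsilon$ exceeds $t_m+\varepsilon+\Delta$ (or is positive if $m=0$). The pattern is settled in $[0,u]$, and both parts of Lemma~\ref{trap} apply for $t\le t^*+\varepsilon$. We claim that
\begin{equation}\label{middle}
a+\kappa\le A_n(t^*)\le b,\qquad n\ge n_0.
\end{equation}
If the left inequality failed, it would also fail at some $t>t^*$, and $t^*$ would be quiet. If the right one failed, it would also fail at some $t\in(u,t^*)$. Then $A_j(t)\ge1-\kappa$ for large $j$, although $[u,t]$ consists of quiet times. This proves \eqref{middle}, and hence \eqref{half} for $t^*$.

Now put $t=t^*+\varepsilon$ and suppose that $A_n(t)\le b$ for all $n\ge n_0$. Put
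\[
X=G\cap\{\text{spike in }(u,t^*]\},\qquad Y=G\cap\{\text{spike in }(u,t]\}.
\]
Then $a\le P_n(X)\le P_n(Y)\le b$ for $n\ge n_0$. Lemma~\ref{positive}, with one more window inside $(t^*,t]$, gives $D_n>0$.

Let $E$ be the event that the impulses delivered in $(u,t]$ by $S_Y$ are sufficient, but those delivered by $S_X$ are not. Its probability is $f(P_n(Y))-f(P_n(X))$. On $E$, some input $i$ belongs to $Y\setminus X$. If the other inputs belong to $G$ and $\Omega_i$ does not occur, then $V(u)=0$. By Lemma~\ref{basic}, the neuron then fires in $(u,t]$ but not in $(u,t^*]$, so its output belongs to $Y\setminus X$. By independence and \eqref{omega}, the excluded part of $E$ has probability at most $KD_n(Ke_n+K\kappa)$. We have obtained \eqref{amp}, in contradiction with Lemma~\ref{amplify}.

Consequently, $A_n(t)>b$ for some $n\ge n_0$, and Lemma~\ref{trap}(b) gives \eqref{full} for $t^*$. Put $t_{m+1}=t^*$. Since the gaps exceed $\Delta$, the induction exhausts $\TT$. \qed

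\section{Reproducibility of the output stream}\label{repro}

In Secs.~\ref{repro}--\ref{code} the synapses are reliable, so that \eqref{cond} holds. For a given pattern in $[0,T]$, let $r_n$ be the probability that a train of layer $n$ does not follow it, and put
\[
L=\lfloor T/\Delta\rfloor+2 .
\]

\begin{lemma}\label{heal}
Consider a tree of $L$ layers. Suppose that in each of its $K^L$ input trains consecutive spikes are more than $\Delta$ apart. If at most one of these trains does not follow the pattern, then the output of the tree follows it.
\end{lemma}

\begin{proof}
By \eqref{cond} and Lemma~\ref{basic}, a neuron follows the pattern if $K-1$ of its inputs follow it and the remaining one has no stray spikes. Hence all neurons off the path from the exceptional train to the root follow the pattern.

Consider a neuron on this path whose exceptional input has stray spikes. Before the first of them, the neuron fires in every window. The first stray impulse therefore finds $V=0$ and arrives alone, so it does not trigger the neuron. Thus the output has fewer stray spikes than this input. Initially there are at most $L-1$ of them. After $L-1$ layers there are none, and the next neuron follows the pattern.
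\end{proof}

Since the inputs of a tree are independent, we obtain
\begin{equation}\label{square}
r_{n+1}\le Kr_n,\qquad K^{2L}r_{n+L}\le(K^{2L}r_n)^2,\qquad n\ge1.
\end{equation}

\begin{theorem}\label{reliable}
Let \eqref{cond} hold, let $\lambda$ be any stimulus, and let $T\notin\TT(\lambda)$. Let $\varepsilon>0$ be such that the windows $[t_k-\varepsilon,t_k+\varepsilon]$, $t_k<T$, form a pattern in $[0,T]$. Then there is $c>0$ such that, for all large $n$, a neuron of layer $n$ fires exactly once in each window and nowhere else in $[0,T]$ with probability at least
\[
1-\exp(-c\,2^{n/L}).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{check}(a), Theorem~\ref{main} applies with arbitrarily small $\kappa$, and $\TT$ does not depend on $\kappa$. Hence \eqref{quiet} and \eqref{full} give $r_n\to0$. Choose $n_1\ge1$ such that $K^{2L}r_n\le1/e$ for $n\ge n_1$. Then \eqref{square} gives $r_n\le\exp(-2^{\lfloor(n-n_1)/L\rfloor})$.
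\end{proof}

In particular, the trial-averaged firing rate converges, as a measure on $[0,T]$, to $\sum_{t_k<T}\delta(t-t_k)$. Two trees without any common input produce the same limiting train.

A tree requires $K^n$ sources, but this is not essential. Let every layer, including layer $0$, contain $W$ units. Connect each synapse to a unit of the preceding layer, chosen uniformly and independently.

\begin{theorem}\label{width}
Under the assumptions of Theorem~\ref{reliable}, the following holds with probability tending to $1$ as $W\to\infty$. Every neuron in every layer $n\ge3L\ln\ln W$ fires exactly once in each window and nowhere else in $[0,T]$.
\end{theorem}

\begin{proof}
Let $x_n$ be the fraction of units in layer $n$ which do not follow the pattern. For fixed $n$, the ancestors of a neuron form a tree with probability tending to $1$, so $\mathbb E x_n\to r_n$.

Let $n\ge1$, and unfold the ancestry of a neuron of layer $n+L$ into $K^L$ backward paths. Lemma~\ref{heal} is deterministic and does not require distinct inputs. Hence the neuron can fail only if two different paths end at failing neurons of layer $n$. Two given paths use the same last synapse only if they meet again after separating, which has probability at most $L/W$. Conditionally on the layers up to $n$, both paths therefore end at failing neurons with probability at most $x_n^2+Lx_n/W$. Since $x_n/W\le x_n^2$,
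\[
\mathbb E(x_{n+L}\mid\text{layers }0,\dots,n)\le Mx_n^2,\qquad M=(L+1)K^{2L}.
\]
Fix $0<\delta\le1/e$, put $\delta_j=\delta^{(3/2)^j}$, and choose $n\ge1$ with $r_n\le\delta^2$. By Markov's inequality, $x_{n+jL}\le\delta_j$ for all $j\ge0$, except with probability at most
\[
\delta+o(1)+M\sum_{j\ge0}\delta_j^{1/2}.
\]
For $j>\ln\ln W/\ln(3/2)$ we have $\delta_j<1/W$, so that $x_{n+jL}=0$. If a whole layer follows the pattern, then so do all later layers. It remains to note that $1/\ln(3/2)<3$ and to let $\delta\to0$.
\end{proof}

\section{Distribution function of spike times}\label{jitter}

Let $p_c$ and $\gamma>1$ be as in Lemma~\ref{check}(a), and let $f^{\circ j}$ denote the $j$-th iterate of $f$. By the Poincar\'e--Koenigs theorem for a repelling fixed point of a polynomial \cite[Sec.~8]{Mi}, the limit
\begin{equation}\label{Psi}
\Psi(x)=\lim_{j\to\infty}f^{\circ j}(p_c+x\gamma^{-j})
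\end{equation}
exists locally uniformly and is an entire function with
\[
\Psi(\gamma x)=f(\Psi(x)),\qquad \Psi(0)=p_c,\qquad\Psi'(0)=1.
\]
On the real axis $\Psi$ is non-decreasing, with values in $[0,1]$. Its limits at $\mp\infty$ are fixed points of $f$ other than $p_c$, that is, $0$ and $1$. Thus $\Psi$ is a distribution function. Laws of this kind are known for minimax trees \cite{ADN}. We show that the same law governs every spike of the train.

\begin{theorem}\label{law}
Let \eqref{cond} hold, and let $\lambda$ be continuous and strictly positive. Denote by $t_k^{(n)}$ the time of the $k$-th spike of a neuron of layer $n$. For each $t_k\in\TT$ there is $c_k\in(0,\infty)$ such that
\[
\Prob\left(c_k\gamma^n(t_k^{(n)}-t_k)\le x\right)\to\Psi(x),\qquad x\in\mathbb R.
\]
\end{theorem}

\begin{proof}
Use the pattern of Theorem~\ref{reliable} with a small $\varepsilon$ and $T=t_k+\varepsilon$. For $t\in J_k$, let $B_n(t)$ be the probability that a train of layer $n$ follows the pattern and its spike in $J_k$ occurs not later than $t$. This differs from $\Prob(t_k^{(n)}\le t)$ by at most $r_n$.

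\medskip\noindent
\emph{Step 1. Recurrence relations.}
Suppose all inputs follow the pattern. Then so does the output, and its spike in $J_k$ occurs not later than $t$ exactly when the impulses received in $J_k$ up to time $t$ are sufficient. Therefore,
\begin{equation}\label{Brec}
|B_{n+1}(t)-f(B_n(t))|\le Kr_n.
\end{equation}
Put $y_n=|B_n(t_k)-p_c|$. The interval $[a,b]$ in \eqref{half} may be arbitrarily short, so $y_n\to0$. By \eqref{Brec}, $\gamma'y_n\le y_{n+1}+Kr_n$ for some $\gamma'>1$ and all large $n$. Summing these inequalities gives $\sum y_n<\infty$.

We also need an estimate for increments. Let $I$ be the interval between $t_k$ and $t$. By the same comparison, $B_{n+1}(t)-B_{n+1}(t_k)$ differs from $f(B_n(t))-f(B_n(t_k))$ by at most the probability that some input has a spike in $I$ and some input does not follow the pattern. If these are different inputs, we use independence and \eqref{inherit}. If it is the same input, then one of its ancestors in layer $n-L$ has a spike in $I$, and two of them fail by Lemma~\ref{heal}. One of the failing ancestors differs from the first one, so independence applies again. For $n>L$ the error is thus at most $\chi_n|t-t_k|$, where
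\[
\chi_n=CK^n(r_n+r_{n-L}).
\]
By Theorem~\ref{reliable}, $\sum\chi_n<\infty$. For the normalized slopes
\[
s_n(t)=\frac{B_n(t)-B_n(t_k)}{\gamma^n(t-t_k)}\ge0
\]
the mean value theorem now gives, uniformly in $t\in J_k\setminus\{t_k\}$,
\begin{equation}\label{slope}
s_{n+1}=s_n\left(1+O(y_n+\gamma^n|t-t_k|s_n)\right)+O(\chi_n).
\end{equation}

\medskip\noindent
\emph{Step 2. The derivative $B_n'(t_k)$ exists.}
Add a spike at time $s$ to the source number $\ell$. Let $\pi_\ell(s)$ be the probability that the output of the tree then follows the pattern and has a spike at $s$. By the Mecke formula for Poisson processes, $B_n$ has the density $\lambda(s)\sum_\ell\pi_\ell(s)$.

Let $s=t_k$. Almost surely, no two source spikes in $[0,T]$ coincide or are exactly $\Delta$ apart, and the potential after an impulse never equals $\Vo$. Indeed, this potential is either a single height $h_i<\Vo$, or a sum of at least two terms which is strictly monotone in one of the Poisson times. There are finitely many such comparisons, so a small displacement of the added spike changes no firing decision. By dominated convergence, $\pi_\ell$ is continuous at $t_k$. Hence $\sigma_n=\lim_{t\to t_k}s_n(t)=\gamma^{-n}B_n'(t_k)$ exists.

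\medskip\noindent
\emph{Step 3. The constant $c_k$.}
By \eqref{slope}, $\sigma_{n+1}=\sigma_n(1+O(y_n))+O(\chi_n)$, so $\sigma_n$ has a finite limit $c_k$. To show that it is positive, put $p=B_n(t_k)$ and $\bar p=1-r_n-p$. Both numbers are positive by Lemma~\ref{positive}. Retain only the cases in which all inputs follow the pattern and exactly one has a spike in $I$. Shrinking $I$, we get $B_{n+1}'(t_k)\ge\Gamma_nB_n'(t_k)$ for $n\ge0$, where
\[
\Gamma_n=\sum_i\sum_{S\not\ni i}\left(\varphi(S\cup\{i\})-\varphi(S)\right)p^{|S|}\,\bar p^{\,K-1-|S|}>0.
\]
With $1-p$ in place of $\bar p$, this sum equals $f'(p)$. Hence $\Gamma_n=\gamma+O(y_n+r_n)$ and $\prod_n(\Gamma_n/\gamma)>0$. Since $\lambda(t_k)>0$, we have $B_0'(t_k)>0$, and so $c_k>0$.

\medskip\noindent
\emph{Step 4. Passage to the limit.}
We claim that $s_n(t)\to c_k$ when $n\to\infty$ and $\theta=\gamma^n|t-t_k|\to0$. Fix a large $m$. For small $\theta$, the value $s_m(t)$ is close to $\sigma_m$, and hence to $c_k$. As long as $s_j(t)\le2c_k$, \eqref{slope} gives
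\[
|s_{j+1}(t)-s_j(t)|\le C(y_j+\chi_j+\theta\gamma^{j-n}).
\]
The sum of the right-hand sides over $m\le j<n$ is arbitrarily small for large $m$ and small $\theta$. The claim follows by induction on $j$.

Finally, let $t=t_k+x\gamma^{-n}/c_k$ with $x\ne0$; the case $x=0$ is covered by $y_n\to0$. For fixed $j$ and $n\to\infty$, \eqref{Brec} gives
\[
B_n(t)=f^{\circ j}(B_{n-j}(t))+o(1)
=f^{\circ j}\left(p_c+x\gamma^{-j}s_{n-j}(t)/c_k\right)+o(1).
\]
By the claim, $\limsup_n|s_{n-j}(t)-c_k|\to0$ as $j\to\infty$. Since the convergence in \eqref{Psi} is locally uniform, $B_n(t)\to\Psi(x)$.
\end{proof}

Thus each further layer asymptotically reduces the jitter by the factor $\gamma$. Neither $\gamma$ nor $\Psi$ depends on the stimulus, on $\tau$, on $\Delta$, or on the number of the spike.

\section{Dependence on the stimulus}\label{code}

The limiting train can serve as a code only if it carries information about the stimulus.

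\begin{theorem}\label{map}
Let \eqref{cond} hold.

(a) The set $\TT(\lambda)\cap[0,T)$ depends only on the values of $\lambda$ on $[0,T]$. Let $T\notin\TT(\lambda)$ and $\varepsilon>0$. If a stimulus $\lambda'$ is sufficiently close to $\lambda$ in $L^1[0,T]$, then $\TT(\lambda')$ and $\TT(\lambda)$ have the same number of points in $[0,T)$, and the corresponding points differ by at most $\varepsilon$.

(b) Every sequence $0<s_1<\dots<s_m<T$ with gaps exceeding $\Delta$ equals $\TT(\lambda)\cap[0,T)$ for some stimulus $\lambda$.

(c) Let all heights be equal, and define $c_*$ by $\Prob(\mathrm{Poisson}(Kc_*)\ge N)=p_c$. If $\Lambda([0,w])>c_*$, then $t_1$ is determined by
\[
\int_0^{t_1}\lambda(t)\,dt=c_*.
\]

(d) Fix equal heights $h<\Vo$, the constants $\tau,\Delta$ and a constant intensity $\lambda>0$. Then $\TT(\lambda)$ is infinite for all sufficiently large $K$.
\end{theorem}

\begin{proof}
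We use the following criterion. Suppose that the windows of a pattern lie in $(0,T)$, and that $r_n<K^{-2L}$ for one $n\ge1$. Then $r_n\to0$ by \eqref{square}. Hence all times in $[0,T)$ outside the windows are quiet. By \eqref{quiet}, each window contains a point of $\TT$, and by Theorem~\ref{main} it contains exactly one.

(a) The first statement follows from the definition of $\TT$. For the second one, decrease $\varepsilon$ if necessary, take the pattern of Theorem~\ref{reliable}, and choose $n\ge1$ with $r_n<K^{-2L}$. Replacing $\lambda$ by $\lambda'$ changes $r_n$ by at most $K^n\int_0^T|\lambda-\lambda'|\,dt$. So the criterion applies to $\lambda'$.

(b) For a small $\varepsilon$ and $x\in[-\varepsilon,\varepsilon]^m$, take the windows of radius $\varepsilon$ centered at $s_k+x_k$. Let $\lambda_x$ equal $M$ on them and $1/M$ elsewhere. As $M\to\infty$, with probability tending to $1$ uniformly in $x$, each of $K$ sources has a spike in every window and no stray spike. Then the neuron of layer $1$ follows the pattern by Lemma~\ref{basic}. Fix $M$ such that $r_1<K^{-2L}$ for all $x$. By the criterion, $\TT(\lambda_x)\cap[0,T)$ consists of $m$ points $t_k(x)$ with $|t_k(x)-s_k-x_k|\le\varepsilon$. They are continuous in $x$ by (a), applied with a slightly smaller $T$. The map $x\mapsto(s_k+x_k-t_k(x))_{k\le m}$ sends the cube into itself. By Brouwer's theorem it has a fixed point, at which $t_k(x)=s_k$ for all $k$.

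(c) For $t\le w$, put $A_n(t)=P_n(\text{spike in }[0,t])$. By Lemma~\ref{basic},
\[
A_1(t)=\Prob(\mathrm{Poisson}(K\Lambda([0,t]))\ge N),\qquad A_{n+1}(t)=f(A_n(t)),\quad n\ge1.
\]
Hence $A_n(t)\to0$ if $\Lambda([0,t])<c_*$, and $A_n(t)\to1$ if $\Lambda([0,t])>c_*$.

(d) For equal heights, $w$ can be chosen independently of $K$. Put $\nu=1+\lceil\Delta/w\rceil$ and $p=\min(1-e^{-\lambda w},1/(2\nu))$. For large $K$ we have $f(p)\ge1/2\ge\nu p$. Call $s$ active in layer $n$ if $P_n(\text{spike in }(s,s+w])\ge p$. Every $s\ge0$ is active in layer $0$.

If $s$ is active in layer $n$, then by Lemma~\ref{basic}(b) the next neuron fires in $(s-\Delta,s+w]$ with probability at least $f(p)\ge\nu p$. So one of the points $s-jw$, $0\le j<\nu$, is active in layer $n+1$. Thus each $s_0\ge0$ starts a sequence of points $s_n$, active in layer $n$, with $0\le s_n-s_{n+1}<\nu w$.

Suppose that $\TT\subset[0,R)$. By \eqref{quiet}, there is $n_1$ such that no point of $[R,R+\nu w]$ is active in the layers $n\ge n_1$. Take $s_0>R+(n_1+1)\nu w$. The sequence can neither enter this interval nor jump over it. Hence $P_n(\text{spike in }[R,s_0+w])\ge p$ for all $n$, in contradiction with \eqref{quiet}.
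\end{proof}

\section{Numerical example}

Take the parameters used in \cite{VS}: $\Vo=20$ mV, $h=11.2$ mV, $\tau=20$ ms. Let $K=3$ and $\Delta=3$ ms. Then $N=2$, one may take $w=2$ ms, and
\[
f(p)=3p^2-2p^3,\qquad p_c=\tfrac12,\qquad\gamma=\tfrac32,\qquad c_*\approx0.559.
\]
For the constant intensity $\lambda=0.5$ ms$^{-1}$, the first spike of a deep neuron approaches $t_1\approx1.12$ ms. Asymptotically, ten further layers reduce the jitter of each spike about $58$ times. If each impulse is lost with probability $0.01$, then $f(p)$ is replaced by $f(0.99p)$, and (R) holds with $\kappa=1/36$, $a=0.35$, $b=0.6$.

\section{Conclusions}

The passage of a spike train through an arbitrary number of layers of LIF neurons has been considered without approximating the intermediate streams. For reliable synapses satisfying \eqref{cond}, a deep network acts as a deterministic, causal and continuous map from the input intensity to a sequence of spike times. For unreliable synapses satisfying (R), the limiting times are still non-random, although a neuron may omit some of them.

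The results concern excitatory networks which start from rest and have equal delays and a common positive refractory period. Inhibition, dispersed delays and background input to the inner layers are not covered, so there is no conflict with the simulations of rate propagation in \cite{vR}. The convergence is proved on bounded time intervals, and the required depth may grow with their length. An explicit formula has been obtained only for $t_1$, under the assumptions of Theorem~\ref{map}(c).

\end{document}
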